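# A Logarithmic Threshold for Moment Relaxations of Long Optimal Maneuvers on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a semidefinite relaxation must be to certify a minimum-torque maneuver of a rigid body over a long time $T$. The body has three distinct moments of inertia and is discretized by the Moser–Veselov variational integrator in attitude and momentum variables. The boundary states are regular: not at rest, not in steady rotation, and not on the separatrix. We let $T\to\infty$ and the step size tend to zero, at unrelated rates. The sparse moment relaxation of order $\kappa$ then recovers the optimal cost up to $o(1/T)$ whenever $\kappa/\log T\to\infty$. On an explicit nonempty open set of boundary states, this condition is also necessary. For the maneuver that turns a tumbling body over, any fixed order certifies only a fraction $O(1/T)$ of the cost. The obstruction is a tunneling effect between the two real components of a level set of the free motion. The same threshold holds in continuous time for polynomial Hamilton–Jacobi certificates.

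## I. Introduction

This paper concerns the certification of minimum-effort attitude maneuvers. A rigid body is to be taken from one attitude and angular momentum to another in time $T$, at a cost given by the integral of the squared torque. We ask how complex a proof of near-optimality must be when $T$ is large.

Hussein, Leok, Sanyal and Bloch [1] discretized this problem on the group and solved the resulting necessary conditions by a Newton method. They were motivated by very long maneuvers, such as a 77-day imaging maneuver. A root of the necessary conditions, however, only bounds the optimal cost from above.

Lower bounds come from convex relaxation. With a polynomial variational integrator [2], [3], the discrete problem is a chain of polynomial constraints, and the sparse moment hierarchy [4], [5] applies. At a fixed order, its size is linear in the number of steps. Teng et al. [6] and Kang et al. [7] found order two to be tight, or nearly so, in many trajectory problems. Such tightness remains largely an empirical observation [8], and one may hope that a bounded order serves all horizons.

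We show that it does not, and we find the growth that is needed. Consider an asymmetric body with regular boundary states, and let $T\to\infty$ while the step size tends to zero.

- The relaxation of order $\kappa$ gives the optimal cost up to $o(1/T)$ if $\kappa/\log T\to\infty$.
- Suppose the two states circulate about opposite ends of the same principal axis and satisfy an explicit inequality. Then the ratio of the relaxed cost to the optimal cost tends to one **if and only if** $\kappa/\log T\to\infty$.
- If the states do not circulate about opposite ends of one axis, any $\kappa\to\infty$ gives the cost up to $o(1/T)$.

The lower bound on the order does not come from the difference between nonnegative polynomials and sums of squares. It holds for every relaxation in which consecutive steps communicate only through moments of $(R,M)$ of degree at most $2\kappa$.

The mechanism is as follows. Fixing the energy and the spatial angular momentum leaves two invariant tori. A real maneuver between them costs an amount of order $1/T$. But a polynomial of degree $D$ that is nearly constant on one torus nearly takes that value on the other, up to an amplification $e^{\gamma D}$. After a time exponential in $D$, the relaxation crosses from one torus to the other almost for free.

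Among earlier results, Nie et al. [9] characterize tightness of the sparse hierarchy for a fixed problem. Convergence rates in the order are known for sparse problems [10], and for the continuous-time hierarchy of [11] in a discounted setting [12]. A univariate family that needs unbounded order appears in [13]. We know of no earlier determination of the required order as a function of the horizon.

To measure the gap we need the leading term of the true cost, which we obtain by averaging. The idea that averaged energy minimization yields a Riemannian distance is due, for orbit transfer, to Bonnard and Caillau [14]. The difficulties caused by resonances between two fast angles are discussed in [15]. We prove all the averaging statements that we use.

Section II treats the continuous problem and the geometry of the free motion. Section III formulates the discrete problem and proves the discrete and continuous theorems together. Section IV draws consequences for computation.

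## II. Continuous-Time Results

### A. Problem Formulation

We identify $\mathfrak{so}(3)$ and its dual with $\mathbb R^3$ by the hat map. The inertia operator is $\hat\Omega\mapsto J\hat\Omega+\hat\Omega J$, with $J$ diagonal and positive definite. Its inverse on $\mathbb R^3$ is $A=\operatorname{diag}(a_1,a_2,a_3)$, and we assume $a_1>a_2>a_3>0$. The state is $x=(R,M)\in SO(3)\times\mathbb R^3$. Fix $\rho>0$.

**Problem II.1.** Minimize $\frac12\int_0^T|\tau|^2dt$ subject to

1. the dynamics $\dot R=R\,\widehat{AM}$, $\ \dot M=M\times AM+\tau$;
2. the bounds $|M|\le\rho$, $|\tau|\le\rho$;
3. the boundary conditions $x(0)=x_0$, $x(T)=x_T$.

Let $V$ be the optimal cost. The bounds supply the compactness that moment relaxations require. We write $X$ for the free vector field and $\nabla$ for the gradient in $M$ at fixed $R$.

A *certificate of degree $D$* is a function $\varphi(t,x)$, of class $C^1$ in $t$ and polynomial of degree at most $D$ in $(R,M)$, such that
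$$\partial_t\varphi+X\varphi+\tau\cdot\nabla\varphi\le\tfrac12|\tau|^2\qquad\text{for }|M|,|\tau|\le\rho .$$
Let $V_D$ be the supremum of $\varphi(T,x_T)-\varphi(0,x_0)$ over these certificates. Then $0\le V_D\le V$.

### B. The Free Motion and a Distance Between Its Tori

The free motion conserves
$$p=RM,\qquad r=|M|,\qquad e=\frac{M\cdot AM}{r^2},$$
and therefore also
$$w=r^2(e-a_2)=(a_1-a_2)M_1^2-(a_2-a_3)M_3^2 .$$

A state is *regular* if $M\ne0$ and $e\notin\{a_1,a_2,a_3\}$. Regular states fall into four *modes*. If $e>a_2$, then $M$ circles one of the two ends of axis 1, according to the sign of $M_1$. If $e<a_2$, it circles one of the two ends of axis 3. Fixing $p$, $e$ and the mode gives an invariant two-torus.

Two states or tori are *opposed* if they circle opposite ends of the same axis. We write formulas for axis 1. For axis 3, exchange the indices 1 and 3 and change the sign of $w$.

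The momentum $M$ has period $P(e)/r$, where [16, §37]
$$P(e)=4\int_0^{\pi/2}\frac{du}{\sqrt{(a_1-a_2)(e-a_3)-(a_2-a_3)(a_1-e)\sin^2u}} .\tag{1}$$
In particular, $P=O(\log(1/|e-a_2|))$ as $e\to a_2$. During one period the body turns about $p$ through an angle $\Theta(e)$.

The free flow and the rotations about $p$ commute and act transitively on each torus. They define angle coordinates in which the flow has frequency vector $\omega=(r/P)(2\pi,\Theta)$. We call the level $e$ *resonant* if $\Theta(e)\in2\pi\mathbb Z$.

**Lemma II.1.** *On regular levels $\Theta'\neq0$. Hence resonant levels are isolated among regular levels, and $(r,e)\mapsto\omega$ is a local diffeomorphism.*

**Proof.** Take $r=1$. Following the flow for time $P$ and rotating back through $\Theta$ gives a closed curve with action $eP-\Theta$; compare [17]. The derivative of this action with respect to the energy $e/2$ is $P$. Thus
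$$\Theta'=P/2+eP'=\sqrt e\,(\sqrt e\,P)'.$$
The radicand in (1), divided by $e$, has a strictly positive derivative in $e$. For axis 3 this derivative is strictly negative. So $(\sqrt eP)'\ne0$. Finally, $\omega_2/\omega_1=\Theta/2\pi$ depends only on $e$, and $\partial_r\omega_1\neq0$. ∎

Let $G(e)>0$ be the time average of $|AM-eM|^2$ on the unit sphere, and put
$$s(e)=\Big|\int_{a_2}^{e}\frac{de'}{2\sqrt{G(e')}}\Big|,\qquad b=\nabla s .$$
The integral converges at $a_2$, since $G\ge c/P$ there.

**Lemma II.2.** *Uniformly on compact sets of regular nonresonant states, free motions satisfy*
$$\frac1L\int_0^L r^2|b|^2dt=1+O(1/L),\qquad \frac1L\int_0^L Rb\,dt=O(1/L).$$

**Proof.** We have $\nabla e=2(AM-eM)/r^2$. So $r^2|b|^2$ is periodic with mean one, and $Rb\perp p$. Each period rotates $Rb$ about $p$ through $\Theta\notin2\pi\mathbb Z$. The second integral is therefore bounded, by summing a geometric series. ∎

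We give the tori of each mode the metric $|dp|^2+r^2ds^2$. For two regular states $x_0,x_T$, let $\theta$ be the angle between $p_0$ and $p_T$, and set
$$\Delta(\ell)^2=r_0^2+r_T^2-2r_0r_T\cos\min\{\pi,\sqrt{\theta^2+\ell^2}\}.$$
This is the distance formula in a Euclidean cone [18, §3.6]. Define
$$d=\begin{cases}\Delta(|s_0-s_T|)&\text{for equal modes,}\\ \Delta(s_0+s_T)&\text{otherwise,}\end{cases}\qquad d_*=\begin{cases}\Delta(|s_0-s_T|)&\text{for opposed states,}\\ d&\text{otherwise.}\end{cases}$$

The formula has a simple picture. Move $p/r$ along a great circle from $p_0/r_0$ to $p_T/r_T$ while $s$ travels a distance $\ell$, both at constant speed, and leave $r$ free. This sweeps out a flat sector of opening angle $\sqrt{\theta^2+\ell^2}$. If that angle is less than $\pi$, then $\Delta(\ell)$ is the length of a straight segment in the sector. Otherwise it is the limiting length of paths that go radially inward, around a small arc, and radially outward. In both cases $0<r\le\max(r_0,r_T)$ along the path.

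Suppose now that the tori $q_0,q_T$ lie in different modes and have $r<\rho$. Let $0\le s_*\le\min(s_0,s_T)$. Denote by $q_0^*,q_T^*$ the tori with momentum $p$ and level $s_*$ in those two modes. Cutting the path at that level gives
$$\inf_{0<|p|<\rho}\big[d(q_0,q_0^*)+d(q_T^*,q_T)\big]\le\Delta(s_0+s_T-2s_*).\tag{2}$$
For $s_*=0$ the left side is defined by continuity.

### C. The Continuous-Time Threshold

On a torus about axis 1, the quantity $|M_1|/r$ fills the interval $[\alpha,\beta]$, where
$$\alpha^2=\frac{e-a_2}{a_1-a_2},\qquad\beta^2=\frac{e-a_3}{a_1-a_3}.$$
We define the *tunneling exponent*
$$\gamma(e)=\operatorname{arcosh}\frac{\beta+3\alpha}{\beta-\alpha}.$$
It tends to zero as $e\to a_2$.

**Theorem II.1.** *Let $x_0,x_T$ be fixed regular states with $r_0,r_T<\rho$. Let $T\to\infty$ along a sequence, with $D$ depending on $T$.*

1. *$TV\to d^2/2$.*
2. *If $D/\log T\to\infty$, then $TV_D\to d^2/2$. If merely $D\to\infty$, then $\liminf TV_D\ge d_*^2/2$.*
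3. *Suppose the states are opposed. Let $e_*$ be a level about their axis with $0<s_*=s(e_*)\le\min(s_0,s_T)$. If $D\le\log T/(4\gamma(e_*))$, then*
$$\limsup TV_D\le\tfrac12\Delta(s_0+s_T-2s_*)^2 .$$
4. *Suppose the states are opposed and $\theta^2+(s_0+s_T)^2\le\pi^2$. Then $V_D/V\to1$ if and only if $D/\log T\to\infty$.*

The hypothesis of part 4 holds on a nonempty open set, since $s$ and $\theta$ can be arbitrarily small. Taking $s_*=\min(s_0,s_T)$ in part 3 shows that $TV_D\to d_*^2/2$ when $D\to\infty$ and $D=o(\log T)$.

The proof is completed in Section III. We first establish two facts that do not involve the discretization.

### D. Polynomials on Opposed Tori

**Lemma II.3.** *Let $q,q'$ be opposed tori with the same $p$ and $e$. Let $\varphi(R,M)$ be a polynomial of degree at most $D$, with ranges $I$ on $q$ and $I'$ on $q'$. Then*
$$\operatorname{dist}(I,I')\le e^{\gamma(e)D}\min(|I|,|I'|).$$

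**Proof.** Choose the spatial frame so that $p$ points along the third axis. The third row of $R$ is then $m=M/r$.

Average $\varphi$ over rotations about $p$. These rotations multiply each $z_j=R_{1j}+iR_{2j}$ by the same phase. Only monomials with equally many factors $z$ and $\bar z$ survive. On $SO(3)$,
$$z_j\bar z_k=\delta_{jk}-m_jm_k-i\sum_l\varepsilon_{jkl}m_l .$$
So the average is a polynomial in $m$ of degree at most $D$.

Next average over the sign changes of $m_2$ and $m_3$, which preserve each mode. At level $e$, both $m_2^2$ and $m_3^2$ are affine functions of $m_1^2$. The result is therefore a single univariate polynomial $Q(m_1)$ of degree at most $D$, valid on both tori.

After labeling the tori, $Q([\alpha,\beta])\subset I$ and $Q([-\beta,-\alpha])\subset I'$. Let $c$ be the midpoint of $I$. Chebyshev's inequality for the growth of a polynomial outside an interval gives
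$$|Q(-\alpha)-c|\le\cosh(\gamma D)\,|I|/2 .$$
Thus $\operatorname{dist}(I,I')\le e^{\gamma D}|I|$. The other bound follows by symmetry. ∎

### E. A Smooth Certificate

**Proposition II.1.** *Let $x_0,x_T$ be regular, let $\Delta$ denote $d$ or $d_*$, and let $\varepsilon>0$. There are a smooth first integral $f$ and a smooth function $\chi$ such that*
$$f(x_T)-f(x_0)>\Delta-\varepsilon,\qquad|\nabla f|^2+X\chi<1+\varepsilon\quad\text{for }|M|\le\rho .\tag{3}$$
*For $\Delta=d_*$, one can take $f=f_0(p,w)$. For $\Delta=d$ and states opposed about axis 1, one can take*
$$f=f_0(p,w)+\operatorname{sgn}(M_1)f_1(p,w).$$
*Here $f_0,f_1$ are smooth on $\mathbb R^4$, and $f_1=0$ for $w\le w_0$, for some $w_0>0$.*

**Proof.** For each axis, replace $s$ by $\tilde s=\int_0^s\psi$. The function $\psi$ is smooth, takes values in $[0,1]$, and has compact support in the regular nonresonant levels. By Lemma II.1, we can make $\tilde s$ arbitrarily close to $s$ at both boundary states.

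For $d_*$, put $\varsigma=\operatorname{sgn}(e-a_2)\tilde s$. In the opposed case for $d$, put $\varsigma=\operatorname{sgn}(M_1)\tilde s$ where $e>a_2$, and $\varsigma=0$ elsewhere. Then $\varsigma$ is a smooth first integral on $M\ne0$, and $\nabla\varsigma=\pm\psi b$.

Consider the cone $(\mathbb R^3\setminus0)\times\mathbb R$ with metric $|dp|^2+|p|^2d\varsigma^2$. Let $\Psi_0$ be the distance from $(p_0,\varsigma_0)$. Its value at $(p_T,\varsigma_T)$ is arbitrarily close to $\Delta$, and $|\Psi_0-r_0|\le|p|$.

For small $\eta>0$, replace $\Psi_0-r_0$ by $\operatorname{sgn}(\Psi_0-r_0)(|\Psi_0-r_0|-\eta)_+$. The new function is still 1-Lipschitz, and it vanishes for $|p|\le\eta$. Mollifying gives a smooth function $\Psi(p,\varsigma)$ that vanishes for $|p|\le\eta/2$ and satisfies
$$|\partial_p\Psi|^2+|p|^{-2}(\partial_\varsigma\Psi)^2\le1+\varepsilon/2 .$$

Set $f=\Psi(p,\varsigma)$. The first inequality in (3) holds if the approximations are close enough. Since $e=a_2+w/|p|^2$, the even and odd parts of $\Psi$ in $\varsigma$ give the stated form of $f$.

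Now
$$|\nabla f|^2=|\partial_p\Psi|^2\pm2\psi\,\partial_\varsigma\Psi\;\partial_p\Psi\cdot Rb+\psi^2(\partial_\varsigma\Psi)^2|b|^2 .$$
Everything here except $Rb$ and $|b|^2$ is conserved. On $|M|\le\rho$, the last two terms are supported in a compact regular nonresonant set. By Lemma II.2, for large $L$ the average of $|\nabla f|^2$ over any free motion of duration $L$ is less than $1+\varepsilon$.

Let $\phi_t$ be the free flow, and put
$$\chi=\int_0^L(1-t/L)\,|\nabla f|^2\circ\phi_t\,dt .$$
Integration by parts shows that $|\nabla f|^2+X\chi$ equals that average. ∎

## III. Discrete-Time Results

### A. Problem Formulation

The exponential update of [1] is not polynomial. We use the Moser–Veselov integrator [2], with the forcing of [3]. Let $T=Nh$ and $\rho_1=2a_1\rho$. Matrix norms are Frobenius norms.

**Problem III.1.** Minimize $\frac h2\sum_{k=0}^{N-1}|\tau_k|^2$ subject to

1. the discrete dynamics, with $R_k,F_k\in SO(3)$,
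$$h\hat M_k=F_kJ-JF_k^{\top},\qquad R_{k+1}=R_kF_k,\qquad M_{k+1}=F_k^{\top}M_k+h\tau_k;$$
2. the bounds $|M_k|\le\rho$, $\ |\tau_k|\le\rho$, $\ |F_k-I|\le h\rho_1$;
3. the boundary conditions $(R_0,M_0)=x_0$, $(R_N,M_N)=x_T$.

For small $h$, the bound on $F_k$ selects the unique solution near the identity. The free step $\Phi_h$ is symplectic and equivariant, and it conserves $p$ and the energy exactly [2].

It follows that $\Phi_h$ commutes with the free flow and with rotations about $p$. So it translates each torus by a vector $h\omega_h(r,e)$. Since $\Phi_h$ is a smooth consistent scheme, $\omega_h\to\omega$ in $C^1$ on compact regular sets.

A *discrete certificate of degree $D$* is a sequence of polynomials $\varphi_k(R,M)$ of degree at most $D$ such that
$$\tfrac h2|\tau|^2+\varphi_k(x)-\varphi_{k+1}(x')\ge0\tag{4}$$
for every admissible step from $x$ to $x'$. For $k=0$ only $x=x_0$ is tested, and for $k=N-1$ only $x'=x_T$. We keep the symbols $V$ and $V_D$ for the optimal cost and for the supremum of $\varphi_N(x_T)-\varphi_0(x_0)$.

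Let $\mathcal M_\kappa$ be the set of polynomials in the variables $(x,F,\tau,x')$ of one step that have the form
$$\sigma_0+\sum_i\sigma_ig_i+\sum_j\nu_jc_j .$$
The $\sigma_i$ are sums of squares, the $\nu_j$ are arbitrary polynomials, and each term has degree at most $2\kappa$. The $g_i\ge0$ are the bounds, written as quadratic inequalities. The $c_j=0$ are the equations of the step, with $SO(3)$ described by orthogonality and unit determinant. The first and last steps also include their boundary conditions.

**Problem III.2.** Maximize $\varphi_N(x_T)-\varphi_0(x_0)$ over polynomials $\varphi_k$ of degree at most $2\kappa$, subject to the left side of (4) lying in $\mathcal M_\kappa$ for every $k$.

This is the chain-sparse relaxation of order $\kappa$ [7], [9]. Denote its value by $V^{\rm sdp}_\kappa$. The dual moment program has the same value when Problem III.1 is feasible, by the argument of [19], because the bounds make the pseudo-moments bounded. Clearly
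$$V^{\rm sdp}_\kappa\le V_{2\kappa}\le V.\tag{5}$$

**Theorem III.1.** *Let $x_0,x_T$ be fixed regular states with $r_0,r_T<\rho$. Consider any sequence along which $T\to\infty$ and $h\to0$. All four parts of Theorem II.1 hold for the discrete $V$ and $V_D$. They also hold with $D=2\kappa$ and with $V^{\rm sdp}_\kappa$ in place of $V_D$.*

*In particular, if the states are opposed and $\theta^2+(s_0+s_T)^2\le\pi^2$, then*
$$V^{\rm sdp}_\kappa/V\to1\quad\Longleftrightarrow\quad\kappa/\log T\to\infty .$$

We prove both theorems at once by allowing $h\in[0,h_0]$, where $h=0$ means Problem II.1. For $h>0$, durations are multiples of $h$. We write $V(t;x,y)$ for the least cost from $x$ to $y$ in time $t$. All tori below are regular and have $r<\rho$.

### B. Construction of Maneuvers

Put $\iota=h\lceil1/h\rceil$, with $\iota=1$ when $h=0$.

**Lemma III.1.** *Let $\rho'<\rho$. There is $C$ such that the following holds for all small $h$ and $\eta$. Suppose $|M|\le\rho'$ at $x$, and $y$ is within $\eta$ of the state reached freely from $x$ in time $\iota$. Then $V(\iota;x,y)\le C\eta^2$.*

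**Proof.** The body is fully actuated, so its linearization along a free motion is controllable on $[0,1]$. Choose six smooth controls on whose span the endpoint map has an invertible derivative at zero. With these controls sampled, the discrete endpoint maps converge to that map in $C^1$ as $h\to0$.

The inverse function theorem and compactness in $x$ give a control of size $O(\eta)$ that reaches $y$. For small $\eta$ it respects the bounds. ∎

We call such a maneuver a *jump of size $\eta$*.

**Lemma III.2.** *For each torus there are $C,t_0,h_0$ such that $V(t;x,y)\le C/t^2$ whenever $x,y$ lie on it, $t\ge t_0$ and $h\le h_0$.*

**Proof.** Use local angle coordinates. Make a jump that replaces $(r,e)$ by $(r,e)+\xi$ and preserves the angles and the direction of $p$. Coast, and undo the displacement in a final jump. The angles advance by
$$\iota\,\omega_h(r,e)+(t-\iota)\,\omega_h((r,e)+\xi).$$
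By Lemma II.1 and the $C^1$ convergence of $\omega_h$, any prescribed advance modulo $2\pi$ is obtained with $|\xi|\le C/t$. The two jumps cost $O(t^{-2})$. ∎

For two tori, define
$$\delta(q,q')=\limsup_{t\to\infty,\;h\to0}\ \sup_{x\in q,\;y\in q'}\sqrt{2t\,V(t;x,y)} .$$
Concatenating maneuvers gives the triangle inequality for $\delta$, because
$$\inf_{0<\mu<1}\Big(\frac{\delta_1^2}{\mu}+\frac{\delta_2^2}{1-\mu}\Big)=(\delta_1+\delta_2)^2.\tag{6}$$

**Proposition III.1.** *For any two tori, $\delta\le d$.*

**Proof.** In each of the first three steps we reach the target torus with a fixed fraction of the time left. Lemma III.2 then corrects the angles at cost $o(1/t)$.

*Step 1: a rough bound.* Consider a path of tori of length $\Lambda$ in a fixed compact regular set. Follow it by $n=\lfloor t/4\rfloor$ jumps of size $O(\Lambda/n)$. They cost $O(\Lambda^2/t)$ in total, so $\delta\le C\Lambda$.

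*Step 2: nonresonant paths.* Let $q(\mu)=(p(\mu),s(\mu))$, $0\le\mu\le1$, be a smooth nonresonant path of constant speed $\Lambda$. We claim that $\delta\le\Lambda$.

Fix a large $L$ and let $n=\lfloor t/(L+4)\rfloor$. Starting on the torus $q(j/n)$, put $(u,v)=q'(j/n)/(nL)$. For time $L$, rounded up to a multiple of $h$, apply the torque
$$\tau=R^{\top}u+vr^2b .$$
In continuous time this gives
$$\dot p=u+vr^2Rb,\qquad\dot s=u\cdot Rb+vr^2|b|^2,$$
$$|\tau|^2=|u|^2+2vr^2u\cdot Rb+v^2r^4|b|^2 .$$
The discrete increments and cost are, to leading order, Riemann sums of these expressions.

As $n\to\infty$ and $h\to0$, the motion during this block approaches a free motion, uniformly in $j$ and in the starting point. By Lemma II.2, the block costs
$$\frac{\Lambda^2}{2n^2L}\big(1+O(1/L)+o(1)\big).$$
It ends within $(O(1/L)+o(1))/n$ of the torus $q((j+1)/n)$. One jump reaches that torus, at cost $(O(1/L^2)+o(1))/n^2$.

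Summing over the $n$ blocks gives $\delta^2\le\Lambda^2(1+O(1/L))$. Let $L\to\infty$.

*Step 3: crossing the separatrix.* Fix $p$, one mode about axis 1, and one mode about axis 3. Let $q_\eta,q'_\eta$ be their tori with $w=\eta$ and $w=-\eta$. We claim that
$$\delta(q_\eta,q'_\eta)+\delta(q'_\eta,q_\eta)\le C\eta\sqrt{\log(1/\eta)} .\tag{7}$$

On the sphere $|M|=r$, these two modes share an arc of the separatrix. Take a flow box around a piece of this arc whose passage time is 10. The function $w$ is a transverse coordinate in the box.

Each nearby orbit in either mode visits the box once per period. The discrete map advances it by a time $h(1+O(h))$ per step, since the shift is constant along the orbit and can be read off in the box. By (1), the wait between visits is $O(\log(1/|w|))$.

Let $n$ be odd. At each visit, make a jump inside the box that preserves $p$ and lowers $w$ by $2\eta/n$. The successive values $w_j=\eta(1-2j/n)$ never vanish. The total time is at most
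$$C\sum_{j=0}^n\log(1/|w_j|)\le C'n\log(1/\eta),$$
and the total cost is $O(\eta^2/n)$. Choose $n$ to be a small constant multiple of $t/\log(1/\eta)$. This proves the bound in one direction, and the other direction is the same.

*Step 4: assembly.* First take two tori in the same mode. By Step 1, we may assume that both are nonresonant. The paths in the flat sector of Section II-B then meet resonant levels at finitely many points. Use Step 1 on arbitrarily short pieces around those points, and Step 2 on the remaining smooth pieces. This gives $\delta\le d$.

For different modes, go to a torus near the separatrix, cross by (7), and continue to the target. Opposed modes require two crossings. Letting $\eta\to0$ and using (2) with $s_*=0$ gives $\delta\le\Delta(s_0+s_T)$. ∎

### C. Tunneling

**Lemma III.3.** *Let $q,q'$ be opposed tori with the same $p$ and $e$. There are $C$ and $h_0$, independent of $D$, with the following property. Put $K=e^{\gamma(e)D}$, and let $h\le h_0$ and $t\ge CK$. Suppose polynomials of degree at most $D$ satisfy the certificate inequality for all admissible motions during a time interval of length $t$. Then their initial and final members satisfy*
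$$\varphi_{\rm final}(y)-\varphi_{\rm initial}(x)\le CK^3/t^2\qquad(x\in q,\ y\in q').$$

**Proof.** Divide the interval into $n=\lceil K\rceil+2$ parts, each of length at least $t/(2n)$. By Lemma III.2, any two points of $q$ can be joined during any one part at cost at most $\eta=C_1n^2/t^2$. The same holds on $q'$.

Let $\varphi^{(j)}$ be the certificate at the $j$th division time, minus $j\eta$. Write its ranges on $q$ and $q'$ as $I_j=[l_j,u_j]$ and $I'_j=[l'_j,u'_j]$. The certificate inequality gives
$$u_{j+1}\le l_j,\qquad u'_{j+1}\le l'_j .\tag{8}$$
It suffices to prove $u'_n\le l_0$, since the difference in the statement is then at most $n\eta$.

Suppose instead that $u_n'>l_0$. For $0<j<n$, put $g_j=l'_j-u_j$. Iterating (8) yields
$$g_j\ge(u'_n-l_0)+\sum_{0<i<j}|I_i|+\sum_{j<i<n}|I'_i|>0 .$$
Thus $g_j=\operatorname{dist}(I_j,I'_j)$. By Lemma II.3, both $|I_i|$ and $|I'_i|$ are at least $g_i/K$.

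Choose $j$ so that $g_j$ is smallest. The two sums contain $n-2$ terms in total, so
$$g_j>\frac{n-2}{K}\,g_j\ge g_j,$$
which is a contradiction. ∎

**Proposition III.2.** *Under the hypotheses of Theorem II.1(3), as $T\to\infty$ and $h\to0$,*
$$\limsup TV_D\le\tfrac12\Delta(s_0+s_T-2s_*)^2.$$

**Proof.** Fix $p$ and the tori $q_0^*,q_T^*$ in (2). Divide the time in fixed positive proportions $\mu_1,\mu_2,\mu_3$.

On the first part, bound the increase of a certificate by the cost of a maneuver from $x_0$ to $q_0^*$. On the last part, use a maneuver from $q_T^*$ to $x_T$. On the middle part, apply Lemma III.3. Since $K\le T^{1/4}$, the middle contribution is $O(T^{-5/4})$.

Proposition III.1 therefore gives
$$\limsup 2TV_D\le\frac{d(q_0,q_0^*)^2}{\mu_1}+\frac{d(q_T^*,q_T)^2}{\mu_3}.$$
Let $\mu_2\to0$, and apply (6) and (2). ∎

### D. Sum-of-Squares Certificates of Logarithmic Order

We use two classical results.

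- *Putinar's theorem* [20]. Suppose the quadratic module of a system of polynomial constraints contains $c-|z|^2$ for some $c$, where $z$ lists all the variables. Then it contains every polynomial that is strictly positive on the feasible set.
- *The Markov–Lukács theorem.* A univariate polynomial of degree $m$ that is nonnegative on $[a,b]$ equals $\sigma_0+\sigma_1(t-a)(b-t)$, where $\sigma_0,\sigma_1$ are sums of squares of degree $O(m)$.

**Proposition III.3.** *Fix regular states with $r_0,r_T<\rho$, and let $\varepsilon'>0$. There are $C,h_0,T_0$ such that, for $0<h\le h_0$ and $T\ge T_0$,*
$$TV^{\rm sdp}_\kappa\ge d^2/2-\varepsilon'\ \text{ if }\kappa\ge C\log T,\qquad TV^{\rm sdp}_\kappa\ge d_*^2/2-\varepsilon'\ \text{ if }\kappa\ge C.$$
*The same bounds hold for $V_{2\kappa}$ when $h=0$.*

**Proof.** We treat $\Delta=d$ for states opposed about axis 1. The case $\Delta=d_*$, which also covers states that are not opposed, is obtained by setting $f_1=0$. No polynomial of growing degree then occurs. We may assume $\Delta>0$.

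*Step 1: the polynomials.* Take $f,\chi,w_0$ from Proposition II.1, with $\varepsilon$ small. Choose smooth functions $S$ and $U$ such that
$$S(z)=\operatorname{sgn}z\ \text{ if }(a_1-a_2)z^2\ge w_0/4,$$
$$U(w)=0\ \text{ if }w\le3w_0/4,\qquad U(w)=1\ \text{ if }w\ge w_0 .$$
Since
$$w\le(a_1-a_2)M_1^2,\tag{9}$$
we have $f=f_0+S(M_1)U(w)f_1$.

Replace $f_0,f_1,\chi$ by fixed polynomials that are close to them in $C^1$, and keep the same names. Then (3) holds with $2\varepsilon$ in place of $\varepsilon$.

Let $S_n,U_n$ be the degree-$n$ Bernstein polynomials of $S,U$. We take them on a fixed interval whose interior contains all arguments used below. They converge in $C^1$. By the binomial tail bound, $S_n'$ and $U_n$ are $O(e^{-cn})$ at any fixed positive distance from the supports of $S'$ and $U$, respectively.

With $\lambda=\Delta/T$, put
$$f^n=f_0+S_n(M_1)U_n(w)f_1,\qquad\varphi_k=\lambda f^n+\frac{\lambda^2}2\big(\chi-(1+5\varepsilon)kh\big).$$
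When $h=0$, replace $kh$ by $t$. For large $n$,
$$T\big(\varphi_N(x_T)-\varphi_0(x_0)\big)\ge\Delta^2/2-O(\varepsilon)-O(1/T).$$
It remains to prove that the left side of (4) lies in $\mathcal M_{O(n)}$ when $n\ge C\log T$.

*Step 2: completing the square.* Write $F=I+hY$. The free step ends at $R^+=R+hRY$ and $M^+=M+hY^{\top}M$. For a polynomial $\psi$, define the polynomial
$$\mathcal D\psi=\frac{\psi(R^+,M^+)-\psi(R,M)}h .$$
Also set
$$\Gamma=\int_0^1\nabla\big(f^n+\tfrac\lambda2\chi\big)(R^+,M^++\vartheta h\tau)\,d\vartheta .$$
Modulo the step equations, the left side of (4), divided by $h$, equals
$$\tfrac12|\tau-\lambda\Gamma|^2+\frac{\lambda^2}2\Big[1+5\varepsilon-|\Gamma|^2-\mathcal D\chi-\frac2\lambda\mathcal Df^n\Big].\tag{10}$$
So it suffices to certify the bracket.

To obtain degrees independent of $h$, we regard $h$ and $\vartheta$ as variables. Let $\mathcal K$ be the compact set defined by
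$$R\in SO(3),\qquad Y+Y^{\top}+hY^{\top}Y=0,\qquad\hat M=YJ-JY^{\top},$$
$$|M|^2,|\tau|^2\le\rho^2,\qquad|Y|^2\le\rho_1^2,\qquad h(h_0-h)\ge0,\qquad\vartheta(1-\vartheta)\ge0 .$$
Putinar's theorem applies to these constraints.

Substitute numbers for $h>0$ and $\vartheta$, and put $Y=(F-I)/h$. An element of their quadratic module then becomes an element of some $\mathcal M_\kappa$, with no increase in degree. At $h=0$ the constraints give $Y=\widehat{AM}$ and $\mathcal D=X$, and (10) is the defect in the continuous certificate inequality.

*Step 3: a calculus of bounds.* For $B>0$, write $\|\psi\|\le B$ if $B^2-\psi^2$ lies in this module, with a representation of degree $O(n)$. We use the following rules.

(a) If $\|\psi\|\le B$, then $B\pm\psi$ lies in the module, because $2B(B\pm\psi)=(B\pm\psi)^2+B^2-\psi^2$.

(b) Bounds add under sums and multiply under products. This follows from
$$(B_1+B_2)^2-(\psi_1+\psi_2)^2=\sum_{i=1}^2\frac{B_1+B_2}{B_i}(B_i^2-\psi_i^2)+\frac{(B_2\psi_1-B_1\psi_2)^2}{B_1B_2},$$
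$$B_1^2B_2^2-\psi_1^2\psi_2^2=B_2^2(B_1^2-\psi_1^2)+\psi_1^2(B_2^2-\psi_2^2).$$
Degrees do not increase under sums, and they add under products. Bounds also pass to integrals in $\vartheta$, by Gauss quadrature.

(c) For a fixed polynomial $\psi$, any $B>\max_{\mathcal K}|\psi|$ is allowed, by Putinar's theorem.

(d) Let $\zeta$ be a fixed polynomial whose range on $\mathcal K$ lies in the interior of an interval. If a univariate polynomial $Q$ of degree $O(n)$ is nonnegative on that interval, then $Q(\zeta)$ lies in the module, in degree $O(n)$. This follows from the Markov–Lukács and Putinar theorems.

*Step 4: the gradient term.* Let $\bar\Gamma$ be $\Gamma$ with $\lambda=0$ and with $n$ replaced by a fixed $n_0$. Expand $\Gamma-\bar\Gamma$ by the product rule. Each term contains $\lambda$ or one of
$$S_n-S_{n_0},\qquad S_n'-S'_{n_0},\qquad U_n-U_{n_0},\qquad U_n'-U'_{n_0}.$$
Its other factors have bounds independent of $n$ and $n_0$. By (b)–(d), if $n_0$ and $T$ are large and $n\ge n_0$, then
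$$\big\||\Gamma|^2-|\bar\Gamma|^2\big\|\le\varepsilon .\tag{11}$$

For large $n_0$, inequality (3) shows that the fixed polynomial
$$1+3\varepsilon-|\bar\Gamma|^2-\mathcal D\chi\tag{12}$$
is positive on $\mathcal K\cap\{h=0\}$. After decreasing $h_0$, it is positive on $\mathcal K$. Hence it lies in the module.

*Step 5: the drift term.* The changes of $p$ and $w$ under a free step lie in the ideal of the step equations, in bounded degree. For $p$ this follows from $FF^{\top}=I$. For $w$, eliminate $M$ using $h\hat M=FJ-JF^{\top}$. The result is a polynomial in $F$ that vanishes on $SO(3)$, by the conservation laws of [2]. Orthogonality and unit determinant generate the ideal of such polynomials.

Consequently, modulo the step equations and in degree $O(n)$,
$$\mathcal Df^n=(Y^{\top}M)_1\,f_1\int_0^1S_n'(\zeta)U_n(w)\,d\vartheta,\qquad\zeta=M_1+\vartheta h(Y^{\top}M)_1 .\tag{13}$$
At $h=0$ this is the chain rule for $Xf^n$.

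By (9), for small $h_0$ no point of $\mathcal K$ satisfies both $(a_1-a_2)\zeta^2\le0.4w_0$ and $w\ge0.6w_0$. Choose fixed univariate polynomials $E_1,E_2$ with $|E_i|<2$ on our interval, and with the following properties there:

- $|E_1(z)|\ge1$ if $(a_1-a_2)z^2\le w_0/3$, and $|E_1(z)|\le1/8$ if $(a_1-a_2)z^2\ge0.4w_0$;
- $|E_2(w)|\ge1$ if $w\ge2w_0/3$, and $|E_2(w)|\le1/8$ if $w\le0.6w_0$.

Rule (c) gives $\|E_1(\zeta)E_2(w)\|\le1/2$.

The tail bounds of Step 1 give constants $C,c>0$ such that, for every $m$, the inequalities
$$(S_n')^2\le H_1:=C(E_1^{2m}+e^{-2cn}),\qquad U_n^2\le H_2:=C(E_2^{2m}+e^{-2cn})$$
hold on the interval. Take $m=\lfloor cn/2\rfloor$, and evaluate these at $\zeta$ and $w$, respectively. Since $H_1$ is a sum of squares, rule (d) shows that
$$H_1H_2-(S_n'U_n)^2=U_n^2\big(H_1-(S_n')^2\big)+H_1(H_2-U_n^2)$$
lies in the module. By (b),
$$\|H_1H_2\|\le C^2\big(4^{-m}+2\cdot4^me^{-2cn}+e^{-4cn}\big)\le C'e^{-2c'n}$$
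for some $c'>0$. With (a), this gives $\|S_n'(\zeta)U_n(w)\|\le\sqrt{C'}e^{-c'n}$.

The right side of (13), multiplied by $2/\lambda$, is therefore bounded by $O(Te^{-c'n})$. This is at most $\varepsilon$ when $n\ge C\log T$ and $C$ is large. Together with (11), (12) and rule (a), it certifies the bracket in (10) in degree $O(n)$. ∎

### E. Proof of the Theorems

**Proof of Theorems II.1 and III.1.** Proposition III.1 gives $\limsup TV\le d^2/2$. Together with Proposition III.3 and (5), this proves parts 1 and 2. Part 3 follows from Proposition III.2 and (5).

In part 4 we have $d>0$, so sufficiency follows from parts 1 and 2. For necessity, suppose that $D/\log T$ does not tend to infinity. Pass to a subsequence on which $D\le C\log T$.

Since $\gamma(e)\to0$ and $s(e)\to0$ as $e\to a_2$, there is a level $e_*$ with $4C\gamma(e_*)\le1$ and $0<s_*\le\min(s_0,s_T)$. The hypothesis $\theta^2+(s_0+s_T)^2\le\pi^2$ makes $\Delta$ strictly increasing on $[0,s_0+s_T]$. Part 3 then gives
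$$\limsup\frac{V_D}V\le\frac{\Delta(s_0+s_T-2s_*)^2}{d^2}<1$$
on this subsequence. By (5), the same bound holds for $V_\kappa^{\rm sdp}$. ∎

## IV. Consequences for Numerical Computation

The gap is largest for the maneuver that turns the body over while restoring its energy and its spatial angular momentum. Let $x_0$ be regular, with $r_0<\rho$. Let $Q=\operatorname{diag}(-1,1,-1)$ be the half-turn about the intermediate axis, and take
$$x_T=(R_0Q,\;QM_0).$$

**Corollary IV.1.** *For this maneuver, as $T\to\infty$ and $h\to0$,*
$$TV\to2r_0^2\sin^2\min(s_0,\pi/2)>0 .$$
*There are $C,h_0,T_0$ such that, for all $\kappa$, $h\le h_0$ and $T\ge T_0$,*
$$V^{\rm sdp}_\kappa\le V_{2\kappa}\le C\,e^{6\gamma(e_0)\kappa}\,T^{-2}.$$

**Proof.** The states are opposed, with $p_T=p_0$ and $e_T=e_0$. The limit is part 1 of Theorem III.1.

Put $K=e^{2\gamma(e_0)\kappa}$. If $T/K$ exceeds a large constant, apply Lemma III.3 on the middle third of the time and Lemma III.2 on the other two thirds. Otherwise $V_{2\kappa}\le V=O(1/T)=O(K/T^2)$. ∎

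So a relaxation of fixed order certifies only a fraction $O(1/T)$ of this cost, however fine the mesh. Adding valid constraints within a step cannot help, because the bound holds for $V_{2\kappa}$. A large reported gap therefore need not mean that a Newton method has found a poor maneuver.

In the other direction, fix regular states with $d>0$ and a tolerance $\varepsilon>0$. Propositions III.1 and III.3 give $V^{\rm sdp}_\kappa\ge(1-\varepsilon)V$ at some order $\kappa=O(\log T)$, for all small $h$ and large $T$. The constants depend on the body, the bounds, the states and $\varepsilon$. Each step has a fixed number of variables, so this semidefinite program has size $N(\log T)^{O(1)}$.

**Remark IV.1.** These results concern the value of the relaxation to leading order. They make no claim about exact tightness or the extraction of a minimizer. The lower bound on the order is proved for steps coupled through $(R,M)$. It does not cover formulations that also share $F_k$ between steps, as in [6].

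## V. Conclusion

We determined the relaxation order needed to certify long minimum-torque maneuvers of an asymmetric rigid body between regular states. As the horizon grows and the step size tends to zero, an order growing faster than $\log T$ always gives the cost up to $o(1/T)$. On an explicit open set of opposed states, no order of size $O(\log T)$ does so. The cause is that polynomials of low degree cannot keep apart the two real tori of a single level set.

Two questions remain open here. One is the exact limit of $TV_D$ when $D/\log T$ tends to an arbitrary positive constant. The other is the corresponding threshold for a body on $SE(3)$ whose free motion is not integrable.
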